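# Optimal inertial acceleration of proximal algorithms with convex combinations and repeated mappings in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Many algorithms for common solutions add inertia between applications of a sweep $S$, built from proximal mappings by compositions and convex combinations. The same mapping often occurs several times. For every such sweep with constant weights, we determine the optimal worst-case order of $\|x-Sx\|$ after $n$ sweeps. The space is an infinite-dimensional Hilbert space, $S$ is assumed to have a fixed point, and the methods are deterministic and stay in the affine hull of the starting point and the computed values. The weights define a finite Markov chain, which we reduce by merging indistinguishable steps. The optimal order is $n^{-2+2\omega/\pi}$, where $\omega<\pi/2$ is the sector angle of the reduced chain. The order $n^{-2}$ is attainable exactly when that chain is reversible, and this criterion remains valid when the functions have a common minimizer. In particular, Mann, Ishikawa and P-iterations of a sweep never change its exponent, while symmetrizing a product of three or more proximal mappings lowers it.

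2020 *Mathematics Subject Classification.* 47H09; 47J26; 90C25; 90C60.

*Key words and phrases.* proximal point algorithm; inertial method; convex combination; optimal rate; lumpable Markov chain.

## 1. INTRODUCTION

Throughout, $H$ is a real Hilbert space and convex functions are proper and lower semi-continuous. The minimizers of a convex function $g$ are the fixed points of
$$\operatorname{prox}_g x=\operatorname*{argmin}_{u\in H}\Big[g(u)+\tfrac12\|u-x\|^2\Big].$$
Iterating this mapping gives the proximal point algorithm of Martinet [15] and Rockafellar [22]. Metric projections are proximal mappings. So are gradient steps $I-\lambda\nabla h$ when $h$ is convex and $\lambda\nabla h$ is nonexpansive [17]. The resolvent $T_r^f$ of an equilibrium problem is also a proximal mapping in the potential case $f(x,y)=h(y)-h(x)$, with $h$ convex.

To solve several problems at once, one combines their mappings into a sweep $S$ and extrapolates between sweeps:
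$$s_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=Ss_n. \tag{1.1}$$
In 2020, Hanjing and Suantai [6] and Kaewkhao, Bussaban and Suantai [9] used sweeps that apply one mapping three times, at different convex combinations. In 2024, Tiammee and Tiammee [24] added a minimization problem and an equilibrium problem. With constant parameters and a fixed nonexpansive mapping $T$, their sweep is
$$\begin{cases}w=(1-\gamma)s+\gamma Ts,\\ y=T_r^f\operatorname{prox}_{\lambda g}w,\\ z=(1-\beta)y+\beta Ty,\\ Ss=(1-\alpha)Tz+\alpha Ty.\end{cases} \tag{1.2}$$
Their theorem concerns weak convergence under the condition $\sum\theta_n\|x_n-x_{n-1}\|<\infty$, and the gain in speed is supported by an experiment. This leaves two questions. How much can inertia gain around a given sweep? How does the gain depend on the convex combinations and on the repetition of a mapping?

For a general nonexpansive mapping, or the resolvent of a general monotone operator, the optimal residual has order $1/n$ and is attained by Halpern's iteration [14, 20]. We therefore study sweeps of proximal mappings. For a forward-backward mapping the order $n^{-2}$ is attainable [13]. With three or more mappings, however, even the cycles of periodic projections have no variational characterization [3]. For products of linear projections, numerical ranges and rates without inertia are studied in [2, 8, 21]. Acceleration and symmetrization of such products are studied in [5].

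We answer both questions for all sweeps of proximal mappings with constant weights. We allow any deterministic extrapolation within the affine hull of the computed points, and take the worst case in infinite dimension.

- When $S$ has a fixed point, the optimal residual has order $n^{-p}$ with $p=2-2\omega/\pi\in(1,2]$. The angle $\omega$ is computed from a reduced Markov chain of the sweep (Theorem 3.1).
- The order $n^{-2}$ is attainable if and only if this chain is reversible. The same holds if a common minimizer is assumed (Theorem 3.2).
- For (1.2) with proximal $T$ and potential $f$, the weights change the exponent itself. At the limits of the weights used in the experiment of [24], it equals $1+\frac2\pi\arctan\sqrt2$ (Example 4.2).
- For three proximal mappings, $J_3J_2J_1$ has exponent $5/3$, whereas the symmetric sweep $J_1J_2J_3J_2$ has exponent $3/2$. For linear projections the latter admits the order $n^{-2}$, so its worst case is nonlinear (Example 4.3).

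The main point is a dichotomy for two steps that use the same function. Either their values always agree up to a multiple of the residual, or a single convex function can be designed to act as two unrelated functions in these steps.

Several tools are borrowed. The merging of states is lumpability [10], also known as probabilistic bisimulation [12]. The upper bound uses a multiplier of Zames–Falb type [25], Nesterov's acceleration [19] in the relative-error form of Monteiro and Svaiter [16], and repeated regularization [1, 11]. The lower bound uses Nemirovsky's polynomial argument [18] and an inequality of Szegő [23].

Section 2 defines the reduced chain, Section 3 proves the theorems, and Section 4 evaluates the exponents.

## 2. PRELIMINARIES

Proximal mappings are nonexpansive, and $w=\operatorname{prox}_gu$ if and only if $u-w\in\partial g(w)$. Complex inner products are linear in the first variable. A complex space is regarded as a real one when we speak of convex functions.

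**Definition 2.1.** A *scheme* consists of steps $i=1,\dots,N$, labels $\ell(i)\in\{1,\dots,m\}$, and nonnegative weights with $\sum_{j=0}^{i-1}a_{ij}=1$ and $\sum_{j=1}^Nb_j=1$. Given convex functions $g_1,\dots,g_m$, put $J_\ell=\operatorname{prox}_{g_\ell}$. The *sweep* is the nonexpansive mapping defined by
$$w_i=J_{\ell(i)}\Big(a_{i0}x+\sum_{1\le j<i}a_{ij}w_j\Big),\qquad Sx=b\cdot w:=\sum_{j=1}^Nb_jw_j. \tag{2.1}$$
We assume that every label occurs and that no step is idle: for each $j$, either $b_j>0$ or $a_{ij}>0$ for some $i>j$.

An output of the form $b_0x+(1-b_0)Sx$ with $0\le b_0<1$ is covered as well. It only multiplies the residual by a constant and does not change the affine hulls below.

**Definition 2.2.** An *inertial method* is a deterministic rule which, from $x_0$ and the answers $Sy_0,\dots,Sy_{k-1}$, selects a point $y_k$ in their affine hull. Its output after $n$ sweeps is $y_n$. For a fixed scheme and an infinite-dimensional $H$, set
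$$\mathcal R_n=\inf_{\text{methods}}\ \sup\ \|y_n-Sy_n\|.$$
The supremum is over all $g_1,\dots,g_m$ and $x_0$ such that $S$ has a fixed point within distance $1$ of $x_0$. We define $\mathcal R_n^0\le\mathcal R_n$ in the same way, requiring a common minimizer of the $g_\ell$ within distance $1$.

This class includes (1.1) with equal initial points, inertia with arbitrary memory, Halpern's iteration anchored at $x_0$, and Anderson acceleration.

Put $a_{ij}=0$ for $j\ge i$, and define
$$P_{ij}=a_{ij}+a_{i0}b_j\quad(1\le i,j\le N),\qquad L=I-P,\qquad \mathbf a=(a_{i0})_i.$$
The matrix $P$ is stochastic. Every step leads to one with $a_{i0}>0$, and every step is reached from one with $b_j>0$, so $P$ is irreducible. Let $\mu$ be its stationary distribution and put $\bar a=\sum_i\mu_ia_{i0}>0$.

If $x=e+b\cdot w$, the argument of $J_{\ell(i)}$ in (2.1) equals $(Pw)_i+a_{i0}e$. By induction on $i$, a vector $w\in H^N$ is therefore the vector of steps at $x=e+b\cdot w$ if and only if
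$$d:=\mathbf ae-Lw\quad\text{satisfies}\quad d_i\in\partial g_{\ell(i)}(w_i)\ \text{ for all }i. \tag{2.2}$$
In that case $e=x-Sx$ and $\sum_i\mu_id_i=\bar ae$.

For vectors with entries in a real or complex Hilbert space, write
$$[w,w']=\sum_i\mu_i\langle w_i,w_i'\rangle,\qquad |w|^2=[w,w],\qquad \mathcal E(w)=[Lw,w].$$
Adding a constant vector to $w$ does not change $\mathcal E(w)$. By irreducibility there is $\nu>0$ such that
$$\operatorname{Re}\mathcal E(w)=\tfrac12\sum_{i,j}\mu_iP_{ij}\|w_i-w_j\|^2\ge\nu|w|^2\qquad\text{if }\sum_i\mu_iw_i=0. \tag{2.3}$$

**Definition 2.3.** A partition of the steps is *lumpable* if labels are constant on its blocks and $P$ preserves the space of block-constant vectors. The partition into singletons is lumpable. So is the finest common coarsening of two lumpable partitions, because its space is the intersection of their spaces. Hence there is a coarsest lumpable partition.

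We call its blocks *classes* and denote its space by $V\subset\mathbb R^N$. The chain induced on the classes is the *reduced chain*. Put
$$\omega=\max\{|\arg\mathcal E(\phi)|:\ \phi\in V+\mathrm iV\text{ nonconstant}\},\qquad p=2-\frac{2\omega}\pi,$$
with $\omega=0$ if there is only one class.

By (2.3) and compactness, the maximum exists and $\omega<\pi/2$. Moreover, $\omega=0$ exactly when $P|_V$ is self-adjoint for $[\cdot,\cdot]$, that is, when the reduced chain is reversible. Expansion in an orthonormal basis shows that $\mathcal E(w)$ lies in the sector $|\arg|\le\omega$ for every class-constant $w$ with entries in a complex Hilbert space.

**Lemma 2.1** ([4, Chapters 20 and 23]). *Let $S:H\to H$ be nonexpansive, $A=I-S$ and $\sigma>0$. Then $A$ is monotone and $2$-Lipschitz. For each $x$, the equation $Az+\sigma(z-x)=0$ has a unique solution $z$. The mapping $Y_\sigma x=\sigma(x-z)$ is $\sigma$-Lipschitz and satisfies $\|Y_\sigma x\|\le\|Ax\|$.*

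For $0\le\vartheta<\pi/2$ and $\rho>0$, define the lens
$$D(\vartheta,\rho)=\{0,\rho\}\cup\Big\{\chi\in\mathbb C:\ \Big|\arg\frac{\chi}{\rho-\chi}\Big|\le\vartheta\Big\}.$$
For $\vartheta=0$ it is the segment $[0,\rho]$. For $\vartheta>0$ it is the intersection of two discs of diameter $\rho/\sin\vartheta$, tangent at $0$ to the sides of the sector $|\arg\chi|\le\vartheta$. Thus each $\chi$ in the lens has distance at least $|\chi|^2\sin\vartheta/\rho$ from these sides.

The next lemma is a case of Szegő's inequality. We include its short proof.

**Lemma 2.2** ([23]). *Let $D=D(\vartheta,\rho)$ and $p'=2-2\vartheta/\pi$. Every polynomial $Q$ of degree at most $n\ge1$ satisfies $|Q'(0)|\le6\rho^{-1}(2n)^{p'}\max_D|Q|$.*

*Proof.* The function $W=(\chi/(\chi-\rho))^{1/p'}$ maps the exterior of $D$ conformally onto the right half-plane, with $W(\infty)=1$. The maximum principle gives
$$|Q|\le\Big|\frac{1+W}{1-W}\Big|^n\max_D|Q|\quad\text{outside }D.$$
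At exterior points of the circle $|\chi|=\frac\rho2(2n)^{-p'}$ we have $|W|\le1/(2n)$. Hence $|Q|\le3\max_D|Q|$ on the whole circle, and Cauchy's estimate applies. □

## 3. MAIN RESULTS

We use the following standing notation:

- a scheme is fixed, $S$ is its sweep, and $A=I-S$;
- $p$ is its exponent and $q=p-1\in(0,1]$;
- $c,C$ denote positive constants that depend only on the scheme.

Define inertial coefficients $\theta_j$ by
$$M(\zeta)=1-\sum_{j\ge1}\theta_j\zeta^j,\qquad \frac1{M(\zeta)}=\frac{1+(1-\zeta)^{-q}}2. \tag{3.1}$$
Since $1-M=\sum_{k\ge1}2^{-k}(1-(1-\zeta)^q)^k$, we have $\theta_j\ge0$ and $\sum_j\theta_j=1$. For a sequence $y$ we write $(My)_k=y_k-\sum_{l<k}\theta_{k-l}y_l$. Thus $\|I-M\|\le1$ on $\ell^2$.

Define $t_k\ge1$ and $\tau_k$, for $k\ge0$, by
$$t_k^2=t_k+\sum_{l<k}\theta_{k-l}\tau_l,\qquad \tau_k=t_k^2-\tfrac12t_k. \tag{3.2}$$
Let $\Lambda=12C_0$, with $C_0$ from Lemma 3.2 below. Fix an integer $K$ with $(1+3\Lambda)\big(\frac{\Lambda}{1+\Lambda}\big)^K\le\frac15$.

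Given $x\in H$, $\sigma\in(0,1]$ and $n\ge1$, put $By=Ay+\sigma(y-x)$ and $v_0=x$. For $k=0,\dots,n-1$, compute
$$\begin{cases}
s_k=t_k^{-2}\Big(t_kv_k+\sum_{l<k}\theta_{k-l}\tau_ly_l\Big),\\[4pt]
y_k=G_k^Ks_k,\quad\text{where } G_ky=\dfrac{s_k+\Lambda Sy+\Lambda\sigma x}{1+\Lambda+\Lambda\sigma},\\[6pt]
v_{k+1}=v_k-\Lambda t_kBy_k.
\end{cases} \tag{3.3}$$
The result is $\Phi(x,\sigma,n)=\sum_{k<n}t_ky_k\big/\sum_{k<n}t_k$. This is an inertial method with $(K+1)n$ sweeps, and its coefficients do not depend on the functions.

**Lemma 3.1.** *The sequences $t_k$ and $\tau_k$ are nondecreasing, and $c(k+1)^q\le t_k\le C(k+1)^q$.*

*Proof.* If $\tau_0\le\dots\le\tau_k$, then $\sum_{j=1}^{k+1}\theta_j\tau_{k+1-j}\ge\sum_{j=1}^k\theta_j\tau_{k-j}$. Monotonicity follows by induction.

The coefficients of $1/M$ are $u_0=1$ and $u_j=\frac12\binom{j+q-1}{j}\asymp j^{q-1}$ for $j\ge1$. By (3.2), $M\tau=t/2$, and so
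$$t_k^2-t_k=\tfrac12\sum_{l<k}u_{k-l}t_l.$$
Hence $t_k\le1+\frac12\sum_{j=1}^ku_j\le C(k+1)^q$.

Choose $c_1>0$ with $u_j\ge c_1k^{q-1}$ for $1\le j\le k$. If $k\ge1$ and $t_l\ge c(l+1)^q$ for $l<k$, then
$$t_k^2\ge\tfrac14c_1c\,k^{2q}\ge\tfrac1{16}c_1c\,(k+1)^{2q}.$$
Since $t_0=1$, induction gives the lower bound with $c=\min\{1,c_1/16\}$. □

**Lemma 3.2.** *There is $C_0>0$, depending only on the scheme, such that for all $z,y_0,\dots,y_n\in H$,*
$$\sum_{k=0}^n\big\langle Ay_k-Az,\ (M(y-z))_k\big\rangle\ge-C_0\sum_{k=0}^n\big(\|Ay_k\|^2+\|Az\|^2\big).$$

*Proof.* We first show that steps in one class nearly agree. Let $w=w(x)$ and $d=d(x)$ be as in (2.2). Let $w^\perp$ be the component of $w$ orthogonal to the class-constant vectors. Steps in one class $E$ use the same function, so monotonicity gives
$$[d,w^\perp]=\sum_E\frac1{2\mu(E)}\sum_{i,j\in E}\mu_i\mu_j\langle d_i-d_j,w_i-w_j\rangle\ge0.$$
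By lumpability, $L(w-w^\perp)$ is class-constant and hence orthogonal to $w^\perp$. Now (2.2) and (2.3) give $\nu|w^\perp|^2\le[Lw^\perp,w^\perp]\le[\mathbf aAx,w^\perp]$. Therefore
$$|w^\perp(x)|\le\|Ax\|/\nu. \tag{3.4}$$

For $0\le k\le n$, put
$$\tilde w_k=w(y_k)-w(z),\quad \tilde d_k=d(y_k)-d(z),\quad e_k=Ay_k-Az,\quad \epsilon_k=\|Ay_k\|+\|Az\|.$$
Extend these sequences, and $y_k-z$, by zero for $k>n$. By convexity, the numbers
$$F_k=\sum_i\mu_i\big(g_{\ell(i)}(w_i(y_k))-g_{\ell(i)}(w_i(z))\big)-[d(z),\tilde w_k]\qquad(0\le k\le n)$$
satisfy $0\le F_k\le[\tilde d_k,\tilde w_k]$ and $F_k-F_l\le[\tilde d_k,\tilde w_k-\tilde w_l]$. Since the $\theta_j$ are nonnegative and sum to one,
$$\sum_k[\tilde d_k,(M\tilde w)_k]\ge\sum_{k=0}^n\Big(F_k-\sum_{l<k}\theta_{k-l}F_l\Big)\ge0. \tag{3.5}$$

Decompose $\tilde w_k=\bar w_k\mathbf 1+\phi_k+\psi_k$. Here $\bar w_k$ is the $\mu$-mean, $\phi_k$ is class-constant with mean zero, and $\psi_k=\tilde w_k^\perp$. Then $\tilde d_k=-L\phi_k+r_k$ with $r_k=\mathbf ae_k-L\psi_k$, and (3.4) gives $|\psi_k|+|r_k|\le C\epsilon_k$. Since $L\phi_k\perp\psi_l$ for all $k,l$, inequality (3.5) becomes
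$$\bar a\sum_k\langle e_k,(M\bar w)_k\rangle\ge\sum_k[L\phi_k,(M\phi)_k]-\sum_k[r_k,(M\phi+M\psi)_k].$$
Also $y_k-z=\bar w_k+b\cdot\phi_k+(e_k+b\cdot\psi_k)$. With $\ell^2$ norms in $k$, it follows that
$$\bar a\sum_k\langle e_k,(M(y-z))_k\rangle\ge\sum_k[L\phi_k,(M\phi)_k]-C\|\epsilon\|_2\big(\|M\phi\|_2+\|\epsilon\|_2\big). \tag{3.6}$$

For $|\zeta|=1$ and $\zeta\ne1$, formula (3.1) gives
$$\overline{M(\zeta)}=\tfrac12|M(\zeta)|^2\big(1+(1-\zeta)^{-q}\big),\qquad |\arg(1-\zeta)^{-q}|\le\frac{q\pi}2=\frac\pi2-\omega.$$
The vector $\hat\phi(\zeta)=\sum_k\phi_k\zeta^k$ is class-constant with mean zero. Hence $\operatorname{Re}\big((1-\zeta)^{-q}\mathcal E(\hat\phi)\big)\ge0$. Parseval's identity and (2.3) now give
$$\sum_k[L\phi_k,(M\phi)_k]=\int_{|\zeta|=1}\operatorname{Re}\big(\overline M\,\mathcal E(\hat\phi)\big)\frac{|d\zeta|}{2\pi}\ge\frac\nu2\|M\phi\|_2^2.$$
Completing the square in (3.6) proves the lemma. □

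**Lemma 3.3.** *Let $z$ be the zero of $B$ in (3.3). Then*
$$\|\Phi(x,\sigma,n)-z\|^2\le C\Big(\frac1{\sigma n^p}+\sigma n^q\Big)\|x-z\|^2.$$

*Proof.* Translate so that $z=0$, and put $\rho=\|x\|$ and $E_k=\Lambda By_k$.

The mapping $G_k$ is a contraction with constant at most $\Lambda/(1+\Lambda)$. Its fixed point $y^*$ satisfies $\Lambda By^*=s_k-y^*$. As $B$ is $3$-Lipschitz, the choice of $K$ gives
$$\|y_k+E_k-s_k\|\le\tfrac15\|s_k-y^*\|,\qquad \|E_k\|\ge\tfrac45\|s_k-y^*\|.$$
Thus $\langle E_k,s_k-y_k\rangle\ge\frac34\|E_k\|^2$. By (3.2) and (3.3),
$$t_kv_k=t_k^2(s_k-y_k)+\tfrac12t_ky_k+(M(\tau y))_k,$$
where $(\tau y)_k=\tau_ky_k$. Since $\langle By_k,y_k\rangle\ge\sigma\|y_k\|^2$, we obtain
$$\tfrac12\|v_k\|^2-\tfrac12\|v_{k+1}\|^2\ge\tfrac14t_k^2\|E_k\|^2+\tfrac12\Lambda\sigma t_k\|y_k\|^2+\langle E_k,(M(\tau y))_k\rangle. \tag{3.7}$$

We have $By=Ay-Az+\sigma y$ and $\|Az\|=\sigma\rho$. Monotonicity gives $\|Ay-Az\|\le\|By\|$. Also $\sum_k\langle y_k,(My)_k\rangle\ge0$, because $\|I-M\|\le1$. Lemma 3.2 therefore shows that every finite sequence satisfies
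$$\sum_k\langle By_k,(My)_k\rangle\ge-\frac\Lambda4\sum_k\big(\|By_k\|^2+\sigma^2\rho^2\big).$$
Apply this to each tail $y_j,\dots,y_{n-1}$, multiply by $\Lambda(\tau_j-\tau_{j-1})\ge0$, where $\tau_{-1}=0$, and sum over $j$. The result is
$$\sum_{k<n}\langle E_k,(M(\tau y))_k\rangle\ge-\tfrac14\sum_{k<n}\tau_k\big(\|E_k\|^2+\Lambda^2\sigma^2\rho^2\big).$$
As $\tau_k\le t_k^2$, summing (3.7) yields
$$\Lambda\sigma\sum_{k<n}t_k\|y_k\|^2\le\rho^2+\tfrac12\Lambda^2\sigma^2\rho^2\sum_{k<n}t_k^2.$$
Convexity of $\|\cdot\|^2$ and Lemma 3.1 finish the proof. □

The next three lemmas prepare the lower bounds. The first shows that one convex function can distinguish all the classes in which it is used.

**Lemma 3.4.** *There are $r\ge1$ and class-constant vectors $y\in(\mathbb R^r)^N$ and $h\in\mathbb R^N$ such that $b\cdot y=0$ and, with $\delta=-Ly$,*
$$h_i>h_j+\langle\delta_j,y_i-y_j\rangle \tag{3.8}$$
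*whenever $i$ and $j$ have the same label and belong to different classes.*

*Proof.* Consider partitions whose blocks are unions of classes with a common label. Call such a partition *separated* if there are $y,h$ such that $y,\delta,h$ are block-constant and (3.8) holds for equally labelled steps in different blocks. The partition by labels is separated, with $y=0$ and $h=0$.

Take a separated partition with the largest number of blocks, and let $W\subset V$ be its space of block-constant vectors. Suppose that $W\ne V$. Then the partition is not lumpable, so $W$ is invariant under neither $P$ nor $(2I-P)^{-1}$. Since $V$ is invariant under both, there is $\phi\in V\setminus W$ with $\psi=(2I-P)\phi\in W$. Note that $-L\phi=\phi-\psi$.

Split the blocks according to the values of $\phi$, and set
$$y_i'=(y_i,\varepsilon\phi_i),\qquad \delta_i'=(\delta_i,\varepsilon(\phi_i-\psi_i)),\qquad h_i'=h_i+\tfrac12\varepsilon^2(\phi_i-\psi_i)^2.$$
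These vectors are constant on the new blocks, and $\delta'=-Ly'$. The old strict inequalities persist for small $\varepsilon>0$. For $i,j$ in the same old block,
$$h_i'-h_j'-\langle\delta_j',y_i'-y_j'\rangle=\tfrac12\varepsilon^2(\phi_i-\phi_j)^2.$$
So a strictly finer partition is separated, a contradiction. Hence $W=V$. Subtracting $b\cdot y$ from each $y_i$ completes the proof. □

In the next two lemmas each step $i$ may have its own function $f_i$. Formula (2.2) remains valid with $f_i$ in place of $g_{\ell(i)}$.

**Lemma 3.5.** *Suppose that for each $\chi\in D(\vartheta,\rho)$ there are convex functions $f_1,\dots,f_N$ on a finite-dimensional complex space, all minimized at $0$, whose sweep is multiplication by $1-\chi$ on some complex line through $0$. Then, for each $n\ge1$, some finite direct sum of these examples has a unit vector $x_0$ from which every inertial method satisfies*
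$$\|y_n-Sy_n\|\ge\frac{\rho}{96}\,n^{-2+2\vartheta/\pi}.$$

*Proof.* Denote the right side by $\eta$. Let $\mathcal Q$ be the set of real polynomials of degree at most $n$ with $Q(0)=1$. Lemma 2.2, applied to $\chi Q(\chi)$, gives $\max_D|\chi Q(\chi)|\ge\eta$ for all $Q\in\mathcal Q$.

The integral $\int|\chi Q(\chi)|^2d\mathsf m$ is convex in $Q$. It is affine and continuous in $\mathsf m$ on the weak$^*$ compact set of probability measures on $D$. By the minimax theorem, one measure makes it at least $\eta^2$ for all $Q\in\mathcal Q$. Only finitely many moments are involved, so by Carathéodory's theorem we may take masses $\mathsf m_k$ at finitely many points $\chi_k$.

Form the orthogonal sum of the corresponding spaces and add the functions, so that the sweep acts blockwise. Let $x_0=\bigoplus_k\sqrt{\mathsf m_k}\,x^k$, where $x^k$ is a unit vector on the given line. By induction on the number of sweeps,
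$$y_n=\bigoplus_k\sqrt{\mathsf m_k}\,Q(\chi_k)x^k\quad\text{for some }Q\in\mathcal Q.$$
Hence $\|y_n-Sy_n\|^2=\sum_k\mathsf m_k|\chi_kQ(\chi_k)|^2\ge\eta^2$. □

**Lemma 3.6.** *Let $y\in(\mathbb C^r)^N$ satisfy $\operatorname{Im}\mathcal E(y)\ne0$. For $\varepsilon\in\mathbb R^2$ put $Y_i=(\varepsilon_1y_i,\varepsilon_2\overline{y_i})$. On $\mathbb C\times\mathbb C^{2r}$ consider either of the following families.*

(I) *$f_i$ is the indicator function of the line $\mathbb C(1,Y_i)$.*

(II) *With a fixed $\lambda>0$ and $Z=-(L+\lambda I)Y$,*
$$f_i(\xi,\eta)=\tfrac\lambda2\|\eta\|^2+\operatorname{Re}\langle\eta-\xi Y_i,\xi Z_i\rangle+h_i|\varepsilon|^2|\xi|^2,$$
*where the fixed numbers $h_i>0$ are so large that these Hermitian forms are nonnegative for all $\varepsilon$.*

*For small $\varepsilon$, the sweep has an eigenvalue $1-\chi(\varepsilon)$ with an eigenvector whose steps satisfy*
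$$w_i=(1,Y_i)+O(|\varepsilon|^2). \tag{3.9}$$
*There is $\vartheta\in(0,\pi/2)$ such that the image under $\chi$ of each neighbourhood of $0$ contains a lens $D(\vartheta,\rho)$. In case* (I), *$\vartheta=|\arg\mathcal E(y)|$.*

*Proof.* The proximal mappings are complex linear and depend smoothly on $\varepsilon$. At $\varepsilon=0$, the sweep is the identity in $\xi$ and a strict contraction in $\eta$. Its simple eigenvalue $1$ therefore continues to a smooth eigenvalue $1-\chi(\varepsilon)$, with a smooth eigenvector $x$ whose first coordinate is $1$.

Write $w_i=(\xi_i,\eta_i)$ for the steps at $x$. Replacing $\varepsilon$ by $-\varepsilon$ conjugates all the mappings by $(\xi,\eta)\mapsto(\xi,-\eta)$. Hence $\chi$ and the $\xi_i$ are even, so $\chi=O(|\varepsilon|^2)$ and $\xi_i=1+O(|\varepsilon|^2)$.

In case (I), $\eta_i=\xi_iY_i$, which gives (3.9). In case (II), the second component of (2.2), with $e=\chi x$, reads
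$$\lambda\eta_i+\xi_iZ_i=-(L\eta)_i+O(|\varepsilon|^2).$$
Since $L+\lambda I$ is invertible, (3.9) follows again.

Pairing (2.2) with $w$ gives
$$\chi\,[\mathbf ax,w]=\mathcal E(w)+[d,w],$$
where $[\mathbf ax,w]=\bar a+O(|\varepsilon|)$ and $\mathcal E(w)=\mathcal E(Y)+O(|\varepsilon|^3)$. In case (I), $[d,w]=0$, and we put $\Gamma=0$. In case (II),
$$[d,w]=2\sum_i\mu_if_i(w_i)=\Gamma|\varepsilon|^2+O(|\varepsilon|^3),\qquad \Gamma=\sum_i\mu_i\big(\lambda\|y_i\|^2+2h_i\big).$$
Let $\varpi=(\mathcal E(y)+\Gamma)/\bar a$ and $\vartheta=|\arg\varpi|\in(0,\pi/2)$. Because $\chi$ is even,
$$\chi(\varepsilon)=\varepsilon_1^2\varpi+\varepsilon_2^2\overline\varpi+O(|\varepsilon|^4).$$

The map $\varepsilon\mapsto\zeta=\varepsilon_1^2\varpi+\varepsilon_2^2\overline\varpi$ is a homeomorphism of the closed quadrant onto the sector $|\arg\zeta|\le\vartheta$. Near $0$ we can thus write $\chi=\zeta+R(\zeta)$, with $R$ continuous and $|R(\zeta)|\le C'|\zeta|^2$.

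Let $\rho$ be small and $\chi_0\in D(\vartheta,\rho)$. The closed disc of radius $4C'|\chi_0|^2\le|\chi_0|$ about $\chi_0$ lies in the sector, and $\zeta\mapsto\chi_0-R(\zeta)$ maps it into itself. By Brouwer's theorem, $\chi$ takes the value $\chi_0$ there. □

We can now determine the optimal rate.

**Theorem 3.1.** *For every scheme there are $c,C>0$ such that*
$$c\,n^{-p}\le\mathcal R_n\le C\,n^{-p}\qquad(n\ge1),\qquad p=2-\frac{2\omega}\pi.$$
*The upper bound holds in every real Hilbert space and is attained by restarting* (3.3).

*Proof. Upper bound.* Fix an integer $k\ge0$. For $0\le j\le k$ put
$$\sigma_j=2^{j-k},\qquad \kappa_j=2^{\min\{j,k-j\}/2},\qquad n_j=\big\lceil(\kappa_j/\sigma_j)^{1/p}\big\rceil,\qquad x_{j+1}=\Phi(x_j,\sigma_j,n_j).$$
Since $n_j\le2\cdot2^{(k-j/2)/p}$, this takes at most $C2^{k/p}$ sweeps.

Let $z_j$ solve $Az_j=\sigma_j(x_j-z_j)$, and put $r_j=\|Az_j\|$. As $\sigma_j\le\kappa_j^{-2}$, Lemma 3.3 gives $\|x_{j+1}-z_j\|\le\epsilon_j\|x_j-z_j\|$ with
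$$\epsilon_j^2\le C\big(\kappa_j^{-1}+(\sigma_j\kappa_j)^{1/p}\big)\le C\kappa_j^{-1/2}.$$
In particular, $\sum_j\epsilon_j\le C$ uniformly in $k$. By Lemma 2.1, $r_0\le\sigma_0$ and, for $j<k$,
$$r_{j+1}=\|Y_{\sigma_{j+1}}x_{j+1}\|\le\|Az_j\|+\sigma_{j+1}\|x_{j+1}-z_j\|\le(1+2\epsilon_j)r_j.$$
Since $\sigma_k=1$ and $A$ is $2$-Lipschitz,
$$\|Ax_{k+1}\|\le(1+2\epsilon_k)r_k\le C2^{-k}.$$
Choose the largest $k$ permitted by the budget $n$. If there is none, return $x_0$, whose residual is at most $2$.

*Lower bound.* Finite-dimensional examples are placed in $H$ by composing the functions with the orthogonal projection onto a subspace.

Suppose first that $\omega=0$. Take every $g_\ell$ equal to $\frac\lambda2|\cdot|^2$ on $\mathbb C$. The sweep is multiplication by a real number which is continuous in $\lambda\ge0$, equals $1$ at $\lambda=0$, and is at most $1/(1+\lambda)$. Lemma 3.5 with $\vartheta=0$ gives the claim.

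Now let $\omega>0$. Apply Lemma 3.6(I) to a vector in $V+\mathrm iV$ attaining $\omega$, and then apply Lemma 3.5. We obtain a finite-dimensional space $X$, a unit vector $x_0$, and subspaces $X_i$ that depend only on the class of $i$. For the sweep $S^0$ of the projections onto these subspaces, every inertial method has residual at least $cn^{-p}$.

Different classes with the same label may have received different subspaces. It remains to realize them by one function.

Fix a method and run it on $S^0$. Let $\mathcal X\subset X$ be the finite set consisting of $0$, the queried points and the output. For $x\in\mathcal X$, the vectors in (2.2) satisfy $w_i(x)\in X_i$ and $d_i(x)\perp X_i$. Take $y,h,\delta$ from Lemma 3.4. On the real space $X\times\mathbb R^r$ define
$$g_\ell(u,\eta)=\max_{\ell(j)=\ell,\ x'\in\mathcal X}\Big\{\langle d_j(x'),u\rangle+\varrho^2h_j+\varrho\langle\delta_j,\eta-\varrho y_j\rangle\Big\}.$$

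Evaluate the affine pieces of $g_{\ell(i)}$ at $(w_i(x),\varrho y_i)$, where $x\in\mathcal X$. Those with $j$ in the class of $i$ equal $\varrho^2h_i$. By (3.8), all others are smaller once $\varrho$ is large. Therefore
$$(d_i(x),\varrho\delta_i)\in\partial g_{\ell(i)}(w_i(x),\varrho y_i).$$
Since $\delta=-Ly$ and $b\cdot y=0$, criterion (2.2) shows that the sweep of $g_1,\dots,g_m$ satisfies
$$S(x,0)=(S^0x,0)\qquad(x\in\mathcal X).$$
So $0$ is a fixed point of $S$. The method receives the same answers as before, and its output has the same residual. □

**Theorem 3.2.** *For problems with a common minimizer, the following hold.*

(a) *If the reduced chain is reversible, or if different classes have different labels, then $cn^{-p}\le\mathcal R_n^0\le Cn^{-p}$.*

(b) *If the reduced chain is not reversible, then $\mathcal R_n^0\ge cn^{-p'}$ for some $p'<2$ depending only on the scheme.*

*In particular, $\mathcal R_n^0=O(n^{-2})$ if and only if the reduced chain is reversible.*

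*Proof.* (a) In these cases the quadratic functions or the subspaces in the preceding proof already respect the labels, and $0$ is a common minimizer.

(b) Take $y,h$ from Lemma 3.4 and $\phi\in V+\mathrm iV$ with $\operatorname{Im}\mathcal E(\phi)\ne0$. Append a small nonzero multiple of $\phi_i$ to each $y_i$, keeping the name $y$. Then $\operatorname{Im}\mathcal E(y)\ne0$. For small $\lambda>0$ and $z=-(L+\lambda I)y$, we still have
$$\Delta_{ij}:=h_i-h_j-\operatorname{Re}\langle z_j,y_i-y_j\rangle>0$$
for equally labelled steps in different classes.

Add a large constant to $h$ and consider family (II) of Lemma 3.6. The form $f_i$ depends only on the class of $i$. Define
$$g_\ell=\max_{\ell(j)=\ell}f_j.$$
These functions are convex, nonnegative and vanish at $0$. For equally labelled steps in different classes, (3.9) gives
$$f_i(w_i)-f_j(w_i)=\Delta_{ij}|\varepsilon|^2+O(|\varepsilon|^3)\ge0$$
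when $\varepsilon$ is small. The forms are Hermitian, so $f_i$ attains the maximum at every point of the line $\mathbb Cw_i$. Its gradient there is a subgradient of $g_{\ell(i)}$.

By (2.2), the sweep of the $g_\ell$ agrees with the sweep of the $f_i$ on the line spanned by the eigenvector. It is therefore multiplication by $1-\chi(\varepsilon)$ on that line. Lemmas 3.5 and 3.6 give the claim with $p'=2-2\vartheta/\pi$. □

**Remark 3.1.**

(i) The lower bounds concern the methods of Definition 2.2. They do not cover methods that call the individual proximal mappings separately or change the weights during the run.

(ii) If the reduced chain is not reversible and two classes share a label, we obtain only $cn^{-p'}\le\mathcal R_n^0\le Cn^{-p}$. The exact order of $\mathcal R_n^0$ is not determined in that case.

The Mann, Ishikawa and P-iterations, and the sweep of [6], are schemes with a single label, applied to a mapping $T$.

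**Corollary 3.1.** *Let $T$ be the sweep of a scheme with exponent $p$. Any single-label scheme applied to $T$ again has exponent $p$.*

*In particular, let $T=\operatorname{prox}_{\lambda g}(I-\lambda\nabla h)$, where $g,h$ are convex, $\lambda\nabla h$ is nonexpansive and $g+h$ has a minimizer. Then, for the sweeps of* [6, 9] *with constant weights and no idle steps, restarting* (3.3) *gives the residual $O(n^{-2})$.*

*Proof.* The steps of the combined scheme are pairs $(k,i)$, where $k$ is a copy of $T$ and $i$ is a step of $T$. The total transition probability from $(k,i)$ to the steps $(\cdot,j)$ is $a_{ij}+a_{i0}b_j=P_{ij}$. Thus the partition by the second index is lumpable and induces the chain of $T$. The two schemes therefore have the same reduced chain.

A forward-backward mapping as stated is a product of two proximal mappings. Its chain is a cycle of length two, which is reversible. □

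## 4. NUMERICAL EXAMPLES

We evaluate the exponent of Theorem 3.1 for several sweeps. All values come from exact formulas.

**Example 4.1** (Relaxed products). Let $S$ apply $(1-\gamma_i)I+\gamma_iJ_{\ell(i)}$ successively for $i=1,\dots,N$, where $N\ge3$ and $0<\gamma_i\le1$. If all steps lie in different classes, then $p=1+2\varphi/\pi$, where $\varphi\in(0,\pi/2)$ solves
$$\sum_{i=1}^N\varphi_i=\pi,\qquad \varphi_i=\arctan\Big(\frac{\gamma_i}{2-\gamma_i}\tan\varphi\Big). \tag{4.1}$$

To see this, parametrize $w\in\mathbb C^N$ by the closed polygon $u_0,\dots,u_N=u_0$ with $u_i=(1-\gamma_i)u_{i-1}+\gamma_iw_i$. Then $(Pw)_i=u_{i-1}$, and $\mu_i$ is proportional to $\gamma_i$. With $\Delta_i=u_i-u_{i-1}$, up to a positive factor,
$$\mathcal E(w)=\sum_i\Delta_i\overline{w_i}=\sum_i\frac{2-\gamma_i}{2\gamma_i}|\Delta_i|^2+\mathrm i\sum_i\operatorname{Im}(u_i\overline{u_{i-1}}).$$
The claim $\omega=\pi/2-\varphi$ thus amounts to the sharp inequality
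$$\sum_i\cot\varphi_i\,|\Delta_i|^2\ge2\sum_i\operatorname{Im}(u_i\overline{u_{i-1}}), \tag{4.2}$$
which is of discrete Wirtinger type (compare [7]).

For $s,t>0$ with $s+t<\pi$, and $u,v\in\mathbb C$,
$$\cot s\,|u|^2+\cot t\,|v|^2-2\operatorname{Im}(v\bar u)-\cot(s+t)|u+v|^2=\frac{|u\sin t-e^{-\mathrm i(s+t)}v\sin s|^2}{\sin s\,\sin t\,\sin(s+t)}\ge0.$$
Translate so that $u_0=0$. Summing this for $2\le i\le N-1$, with $u=u_{i-1}$, $v=\Delta_i$, $s=\varphi_1+\dots+\varphi_{i-1}$ and $t=\varphi_i$, gives (4.2). Equality holds for the polygon $u_i=e^{2\mathrm i(\varphi_1+\dots+\varphi_i)}$.

**Example 4.2** (The sweep of Tiammee and Tiammee). In (1.2), let $T$, $\operatorname{prox}_{\lambda g}$ and $T_r^f$ be proximal mappings with labels $1,2,3$. Let $0\le\alpha<1$, $0<\beta<1$ and $0\le\gamma\le1$. The five steps have labels $1,2,3,1,1$, and the first is deleted if $\gamma=0$. Steps $1,4,5$ move to step $3$ with probabilities $0,1,1-\beta$, so all steps lie in different classes.

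Up to a factor, the stationary weights are $\gamma,1,1,\mu_4,\mu_5$, where $\mu_4=\alpha+(1-\alpha)\beta$ and $\mu_5=1-\alpha$. Replace $w_4,w_5$ by the variables
$$u=\alpha w_4+(1-\alpha)w_5,\qquad v=\sqrt{\mu_5/\mu_4}\,\big((Lw)_5-(u-w_3)\big).$$
Expansion gives
$$\sum_{i=4,5}\mu_i(Lw)_i\overline{w_i}=(u-w_3)\bar u+|v|^2+\sqrt{\tilde\beta}\;v\,\overline{(u-w_3)},\qquad \tilde\beta=\frac{(1-\alpha)\beta^2}{\alpha+(1-\alpha)\beta}.$$
The other terms of $\mathcal E$ involve $w_4,w_5$ only through $u$. Hence the angle is unchanged when $(\alpha,\beta)$ is replaced by $(0,\tilde\beta)$, which turns (1.2) into a relaxed product. By (4.1), $p=1+2\varphi/\pi$, where
$$3\varphi+\arctan\Big(\frac{\tilde\beta}{2-\tilde\beta}\tan\varphi\Big)+\arctan\Big(\frac{\gamma}{2-\gamma}\tan\varphi\Big)=\pi.$$
Thus $7/5<p<5/3$, and $p$ decreases strictly in $\tilde\beta$ and $\gamma$. By Theorem 3.2, the order $n^{-2}$ is out of reach even when the three problems have a common solution.

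The weights in the experiment of [24] tend to $\alpha=2/5$, $\beta=2/3$ and $\gamma=0$. For these constant weights, $\tilde\beta=1/3$ and $\tan3\varphi=-\frac15\tan\varphi$. This gives $\tan^2\varphi=2$, so
$$p=1+\frac2\pi\arctan\sqrt2\approx1.608.$$

**Example 4.3** (Symmetrization). For an unrelaxed product the chain is a cycle. Two steps lie in one class exactly when the same sequence of labels follows them around the cycle. The reduced chain is therefore a cycle whose length $k$ is the least period of the cyclic word of labels. For $k\ge3$, formula (4.1) gives $p=1+2/k$.

For $m\ge3$, passing from $J_m\cdots J_1$ to the symmetric sweep $J_1J_2\cdots J_m\cdots J_2$ thus lowers the exponent from $1+2/m$ to $1+1/(m-1)$. For projections onto subspaces, on the other hand, the symmetric sweep is a positive self-adjoint contraction on the first subspace. Polynomial acceleration then gives the order $n^{-2}$ [18].

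Symmetrization by averaging already loses with two functions. The sweep $\frac12(J_2J_1+J_1J_2)$ has steps
$$w_1=J_1x,\qquad w_2=J_2w_1,\qquad w_3=J_2x,\qquad w_4=J_1w_3.$$
Steps $1,3$ move to the other label with probability $1/2$, and steps $2,4$ do so with probability $1$. So there are four classes.

The form $\mathcal E$ splits over vectors that are even or odd under exchange of the two branches. It is real on even vectors. On odd vectors it is a positive multiple of $|\phi_1|^2+|\phi_2|^2-\phi_1\overline{\phi_2}$. Hence $\omega=\arcsin\frac12=\pi/6$ and $p=5/3$, although each of $J_2J_1$ and $J_1J_2$ has exponent $2$.
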